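\documentclass{article}

\usepackage[left=1in, right=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmpHT}{Assumption~HT}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{On the Undecidability of Average-Cost Optimality for MDPs\\ with Transition Rates Greater Than One}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinberg and Huang reduce an average-cost Markov decision process (MDP) to a discounted one under a bound on the hitting times of a distinguished state. Their assumption and their transformation allow arbitrary nonnegative transition rates, but their optimality theorem requires transition probabilities. This paper studies how far that theorem extends for finite MDPs. If the rate matrix of every stationary policy has spectral radius at most one, a reduction to discounted MDPs is still possible. On the other hand, for every rational $\beta>1$ there is a fixed model satisfying the assumption, with rates equal to $\beta$ times transition probabilities, for which the following question is undecidable: given rational costs of arbitrary signs, is some stationary policy optimal among all randomized history-dependent policies? Optimizing over deterministic stationary policies alone is NP-hard, even for a fixed hitting-time bound. If the distinguished state is replaced with a pair of states, the optimal average cost over all policies can be a noncomputable number.
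\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns average-cost Markov decision processes (MDPs) whose transition \textit{rates} need not sum to one. Such models were studied by Veinott~\cite{veinott}. They describe controlled branching populations \cite{rv,rw}, and they include ordinary MDPs with a discount factor greater than one \cite{hw}. We ask when they can be reduced to MDPs with transition probabilities and a discount factor less than one.

Building on Ross~\cite{ross} and on Akian and Gaubert~\cite{ag}, Feinberg and Huang~\cite{fh} introduced the HV-AG transformation for this purpose. It requires a bound on the hitting times of a single state $\ell$, called Assumption~HT. In \cite{fh}, the average-cost criterion, Assumption~HT, and the transformation are all formulated for general rates. However, as is pointed out in \cite[Remark~11]{fh}, the main conclusions are proved only for probabilities. These conclusions are that a stationary policy is optimal among all policies and that, for finite MDPs with a fixed hitting-time bound, such a policy can be found in strongly polynomial time. The existence theorem in the sequel \cite{fh2} has the same restriction. For transient total-cost MDPs, no restriction of this kind is needed.

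We show that for average costs the restriction can be relaxed up to spectral radius one, and that no larger bound on the spectral radius is sufficient. Theorem~\ref{thm:normalized} extends the reduction to finite MDPs that satisfy Assumption~HT and are \textit{normalized} in the sense of Rothblum~\cite{rothblum}. The main result, Theorem~\ref{thm:main}, concerns rates of the form $\beta p$, where $p$ is a transition probability and $\beta>1$ is any rational number. It gives one finite model satisfying Assumption~HT for which no algorithm can decide, from the one-step costs, whether a stationary policy is optimal among all policies. Thus the HV-AG transformation cannot be replaced with any other effective exact reduction. Theorem~\ref{thm:two} shows that, with two distinguished states instead of one, the optimal average cost need not be computable. The examples use costs of both signs, and the policies that outperform stationary ones are randomized and time-dependent.

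To our knowledge, undecidability was not known for the expected average or total cost of a finite, fully observed, unconstrained MDP with transition rates. For branching models with positive costs, optimal total costs can be computed by linear programming; see Etessami et al.~\cite{ewy} and Hahn et al.~\cite{hahn}. Balaji et al.~\cite{balaji} proved that finite-horizon MDPs with a binary horizon are EXPTIME-complete. Piribauer and Baier~\cite{pb} showed that several nonstandard objectives are at least as hard as the positivity problem for linear recurrences, which does not establish undecidability. Undecidability is known for partially observed MDPs \cite{mhc} and for temporal-logic properties of sequences of state distributions \cite{kvak}. Those problems can impose nonconvex conditions on the state-action frequencies.

Here the set of state-action frequencies is convex, the criterion is an upper limit of linear functions, and the costs in any finite initial period have no effect. The proof handles convexity by using linear programming duality to describe a computation with linear inequalities. It handles the lack of a starting time by using an irrational rotation to mark sparse times. The simulation of machines by piecewise-linear maps follows Koiran et al.~\cite{kcg} and Siegelmann and Sontag~\cite{ss}. Rotations by rational points of the unit circle appear in the hardness results of Ouaknine and Worrell~\cite{ow}, and linear recurrences were embedded in Markov chains by Akshay et al.~\cite{aaow}.

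Section~\ref{sec:model} describes the model and recalls the results of \cite{fh} that are used. Section~\ref{sec:normalized} treats normalized MDPs. Section~\ref{sec:main} contains the undecidability theorem. Optimization over stationary policies is considered in Section~\ref{sec:stationary}, and two distinguished states in Section~\ref{sec:two}.

\section{Model description}
\label{sec:model}

The \textit{state space} $\X$ and the \textit{action sets} $A(x)$, $x\in\X$, are finite. The \textit{one-step costs} $c(x,a)$ are real numbers, and the \textit{transition rates} $q(y|x,a)$ are nonnegative. For a function $f$ on $\X$, let $qf(x,a):=\sum_y q(y|x,a)f(y)$. The maximum norm of a vector and the induced matrix norm are denoted by $\|\cdot\|$.

\subsection{Optimality criterion}

A \textit{policy} $\pi$ selects actions at random, according to distributions that may depend on the entire history. A \textit{stationary policy} is a mapping $\phi$ with $\phi(x)\in A(x)$ for all $x$. The set of stationary policies is $\F$, and $Q_\phi$ is the matrix with entries $q(y|x,\phi(x))$.

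Fix $\pi$ and an initial state $x_0=x$. The \textit{weight} of a history $x_0a_0\cdots x_na_n$ is the product of the rates $q(x_{i+1}|x_i,a_i)$, $i<n$, and of the probabilities with which $\pi$ selects $a_0,\dots,a_n$. Let $z_n(y,a)$ be the total weight of the histories with $(x_n,a_n)=(y,a)$, and let $z_n(y):=\sum_a z_n(y,a)$. Define
\[
S_N^\pi(x):=\sum_{n=0}^{N-1}\sum_{y,a}z_n(y,a)c(y,a),\qquad
w^\pi(x):=\limsup_{N\to\infty}\frac{S_N^\pi(x)}{N},\qquad
w(x):=\inf_\pi w^\pi(x).
\]
For stationary policies, $w^\pi$ is the \textit{average cost} of \cite{fh}. The extension to all policies is the one described in \cite[Remark~1]{fh}. In particular, if $q=\beta p$ for a transition probability $p$, then $S_N^\pi(x)=\E_x^\pi\sum_{n<N}\beta^nc(x_n,a_n)$. A policy $\pi$ is \textit{optimal} if $w^\pi(x)=w(x)$ for all $x\in\X$.

\subsection{Hitting times and known reductions}

Let ${}_\ell Q_\phi$ be the matrix $Q_\phi$ with its column $\ell$ replaced by zeros.

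\begin{asmpHT}
For some $\ell\in\X$ and $K^*<\infty$, every $\phi\in\F$ satisfies $\|\sum_{n\ge0}{}_\ell Q_\phi^n\|\le K^*$.
\end{asmpHT}

\begin{prp}[{\cite[Proposition~1, Theorems~6 and~16]{fh}}]\label{prp:fh} \
\begin{enumerate}[(i)]
\item Suppose $\|\sum_{n\ge0}Q_\phi^n\|\le K$ for all $\phi\in\F$. Then some function $\mu$ with $1\le\mu\le K$ satisfies $\mu(x)\ge1+q\mu(x,a)$ for all $x,a$. The minimal total cost $v$ is attained by a stationary policy and satisfies $v(x)=\min_a[c(x,a)+qv(x,a)]$. It is obtained from a discounted MDP with any discount factor in $(1-1/K,1)$.
\item Suppose $q$ is a transition probability and Assumption~HT holds. Then there are a constant $\bar w$ and a function $h$ with $\bar w+h(x)=\min_a[c(x,a)+qh(x,a)]$. They are obtained from a discounted MDP with any discount factor in $(1-1/K^*,1)$.
\end{enumerate}
In both cases the discounted MDP has transition probabilities, and has one more state and one more state-action pair than the original MDP.
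\end{prp}

\section{Normalized MDPs}
\label{sec:normalized}

An MDP is \textit{normalized} if $Q_\phi$ has spectral radius at most one for all $\phi\in\F$. Optimality criteria for such MDPs were studied in \cite{rothblum,rv}. The purpose of this section is to show that, under Assumption~HT, they remain within the reach of Proposition~\ref{prp:fh}.

\begin{thm}\label{thm:normalized}
A finite normalized MDP satisfying Assumption~HT has a stationary optimal policy. Such a policy is obtained from at most six discounted MDPs of the kind in Proposition~\ref{prp:fh}, each with discount factor $1-1/(2|\X|K^*)$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prp:fh}(i) to the MDP in which the rates into $\ell$ are deleted, with costs $\mp q(\ell|x,a)$. This gives a function $\mu$ and functions $g^+\ge g^-\ge0$, where
\[
g^+(x)=\max_{a}\Big[q(\ell|x,a)+\sum_{y\ne\ell}q(y|x,a)g^+(y)\Big],
\]
and $g^-$ satisfies the same equation with a minimum. Let $\phi^+,\phi^-\in\F$ attain $g^+,g^-$. Then $g^+(\ell)=\sum_kr_k$, where $r_k$ is the weight under $\phi^+$ of a first return to $\ell$ at time $k$. For $0<\zeta<1$, the series $\sum_n\zeta^nQ_{\phi^+}^n(\ell,\ell)=\sum_j(\sum_kr_k\zeta^k)^j$ converges. Hence $g^+(\ell)\le1$.

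Consider any policy and any initial state $x$, and write $z_nf:=\sum_yz_n(y)f(y)$. Then
\begin{gather*}
z_{n+1}g^+\le z_ng^+-(1-g^+(\ell))z_{n+1}(\ell),\qquad z_{n+1}(\ell)\le z_ng^+,\\
z_{n+1}\mu\le(1-1/K^*)z_n\mu+K^*z_{n+1}(\ell).
\end{gather*}
Therefore $z_ng^+\le g^+(x)$, and the sequence $z_n$ is bounded. If $g^+(\ell)<1$, these inequalities give $z_n(\ell)\to0$ and then $z_n\to0$, so every policy has average cost zero. We may thus assume $g^+(\ell)=1$.

Let $g$ be one of $g^+,g^-$, and suppose $g(\ell)=1$. The differences $qg(y,a)-g(y)$ are either all nonpositive or all nonnegative. Denote their absolute values by $\Delta(y,a)$. The series $\sum_n\sum_{y,a}z_n(y,a)\Delta(y,a)$ telescopes, so it is finite. The sets $A_g(y):=\{a:\Delta(y,a)=0\}$ are nonempty.

Restrict the actions to the sets $A_g(y)$. Then $\X_0:=\{y:g(y)=0\}$ is closed and does not contain $\ell$. Let $h$ be the minimal total cost on $\X_0$, given by Proposition~\ref{prp:fh}(i). On $\X\setminus\X_0$, consider the transition probabilities and costs
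\[
\hat q(y'|y,a):=\frac{q(y'|y,a)g(y')}{g(y)},\qquad
\hat c(y,a):=\frac1{g(y)}\Big[c(y,a)+\sum_{y'\in\X_0}q(y'|y,a)h(y')\Big].
\]
The matrix $\sum_n{}_\ell\hat Q_\phi^n$ has the same diagonal entries as $\sum_n{}_\ell Q_\phi^n$ on $\X\setminus\X_0$. Since ${}_\ell\hat Q_\phi$ is substochastic, each entry of the former matrix is at most the diagonal entry in its column. Hence $\hat q$ satisfies Assumption~HT with the constant $|\X|K^*$. Let $(\bar w_g,\hat h)$ be given by Proposition~\ref{prp:fh}(ii), and set $h:=g\hat h$ on $\X\setminus\X_0$. Then
\[
\bar w_gg(y)+h(y)=\min_{a\in A_g(y)}[c(y,a)+qh(y,a)],\qquad y\in\X.
\]
A policy $\phi_g\in\F$ attaining these minima satisfies $w^{\phi_g}=\bar w_gg$. For a large constant $M$, the inequality $c\ge\bar w_gg+h-qh-M\Delta$ holds for all state-action pairs of the original MDP. Summing it with the weights $z_n(y,a)$ shows that, for every policy $\pi$,
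\begin{equation}\label{eq:lower}
S_N^\pi(x)\ge\bar w_g\sum_{n<N}z_ng-O(1).
\end{equation}

If $\bar w_{g^+}\le0$, then \eqref{eq:lower} and $z_ng^+\le g^+(x)$ imply that $\phi_{g^+}$ is optimal. Otherwise, \eqref{eq:lower} implies $w\ge0$. If in addition $g^-(\ell)<1$, the argument of the second paragraph, applied to $\phi^-$ alone, gives $w^{\phi^-}=0$, so $\phi^-$ is optimal. In the remaining case $g^-(\ell)=1$, $\bar w_{g^-}=w^{\phi_{g^-}}(\ell)\ge0$, and $z_ng^-\ge g^-(x)$. By \eqref{eq:lower}, $\phi_{g^-}$ is then optimal. Proposition~\ref{prp:fh} was used twice to obtain $g^\pm$, and at most twice for each choice of $g$.
\end{proof}

\section{MDPs that are not normalized}
\label{sec:main}

In Section~\ref{sec:programs}, the run of a program is described by two polytopes. In Section~\ref{sec:transformation}, a list of affine functions of an unknown sequence is transformed into an MDP. The two constructions are combined in Section~\ref{sec:results}.

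Throughout, $\beta>1$ is rational, and $\theta$ is an angle with $\cos\theta=-3/5$. The numbers $\cos t\theta$, $t\in\Z$, are rational. Since $2\cos\theta$ is not an algebraic integer, $\exp(\mathrm{i}\theta)$ is not a root of unity.

\subsection{Programs and polytopes}
\label{sec:programs}

A \textit{program} has finitely many locations, an initial location, and registers $r_1,\dots,r_m$ with rational initial values. Each location carries one of two kinds of instructions:
\begin{itemize}
\item replace a register $r_i$ with a rational affine function of $r_i$, and go to a specified location;
\item test whether $r_i=1$, and accordingly go to one of two specified locations.
\end{itemize}
A run never stops. We consider only programs whose registers stay in $[0,1]$ and that never test a register with a value in $(1/2,1)$. One location is marked, and each visit to it \textit{outputs} the value of $r_1$. Let $\alpha\in[0,1]$ be the supremum of the outputs, with $\alpha:=0$ if there are none.

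Programs simulate counter machines \cite{minsky}: a counter with value $k$ is stored as $2^{-k}$, and is incremented, decremented, and tested for zero by halving, doubling, and testing the register.

For polytopes $I\subset\R^d$ and $R\subset\R^d\times\R^d$, a \textit{path} is an infinite sequence $\xi_0,\xi_1,\dots$ with $\xi_0\in I$ and $(\xi_k,\xi_{k+1})\in R$ for all $k$. Let $e_1$ be the first unit vector, and let $\sigma(\xi)$ denote the second coordinate of $\xi$.

\begin{lem}\label{lem:polytopes}
From a program one can compute rational polytopes $I$ and $R$ such that:
\begin{enumerate}[(i)]
\item every vector $\xi$ in $I$, or in a pair in $R$, satisfies $e_1\cdot\xi=1$ and $0\le\sigma(\xi)\le1$, and the set $I_0:=\{\xi\in I:\sigma(\xi)=0\}$ is nonempty;
\item the set of values of $\sigma(\xi_0)$ over all paths is $[\alpha,1]$;
\item $d$, $R$, and the number of inequalities defining $I$ do not depend on the initial register values.
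\end{enumerate}
\end{lem}

\begin{proof}
Encode a configuration by a vector $s$ that has a block $(s_{l,0},\dots,s_{l,m})$ for each location $l$. The block of the current location is $(1,r_1,\dots,r_m)$, and the other blocks are zero. An assignment acts linearly on its block. If location $l$ tests $r_i$, let
\[
y_{l,j}:=(s_{l,j}+2s_{l,i}-2s_{l,0})^+,\qquad j=0,\dots,m.
\]
Then $y_l=s_l$ if $l$ is the current location and the test succeeds, and $y_l=0$ otherwise. The two successors of $l$ receive $y_l$ and $s_l-y_l$. Hence there are rational matrices $G,H,C$ for which the run satisfies
\begin{equation}\label{eq:run}
y_k^*=(Cs_k^*)^+,\qquad s_{k+1}^*=Gs_k^*+Hy_k^*,\qquad k\ge0.
\end{equation}
All coordinates of $s_k^*$ and $y_k^*$ lie in $[0,1]$. If $o(s)$ is the coordinate for $r_1$ in the marked block, then $\alpha=\sup_ko(s_k^*)$.

Let $D\ge1$ be an integer that bounds $\|G^\top\|$, $\|H^\top\|$, $\|C^\top\|$, and the dimension of $y$. Let $\gamma:=1/(4D^2)$, and let $e$ be the vector of ones. Consider the box of vectors $\xi=(1,\sigma,s,y,\psi,\lambda,\tau)$ defined by
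\[
0\le\sigma\le1,\quad 0\le s\le e,\quad 0\le y\le e,\quad\|\psi\|\le2D,\quad 0\le\lambda\le2e,\quad 0\le\tau\le2D,
\]
where $\psi$ has the dimension of $s$, $\lambda$ has the dimension of $y$, and $\tau$ is a scalar. Let $I$ be the part of the box where $s=s_0^*$ and $\tau=\psi\cdot s_0^*$. Let $R$ consist of the pairs $(\xi,\xi')$ of points of the box with
\begin{equation}\label{eq:R}
\begin{gathered}
\sigma'=\sigma\ge o(s),\qquad s'=Gs+Hy,\qquad y\ge Cs,\qquad\tau=e\cdot y+\gamma\tau',\\
\psi=\gamma G^\top\psi'+C^\top\lambda,\qquad\lambda\le\kappa:=e+\gamma H^\top\psi'.
\end{gathered}
\end{equation}
All these constraints are linear, and (i) and (iii) hold. The coordinates of $\kappa$ lie in $[1/2,3/2]$.

Let $\Gamma(\xi):=\tau-\psi\cdot s$. For $(\xi,\xi')\in R$, substituting \eqref{eq:R} gives
\begin{equation}\label{eq:gap}
\Gamma(\xi)-\gamma\Gamma(\xi')=\lambda\cdot(y-Cs)+(\kappa-\lambda)\cdot y\ \ge\ \tfrac12\,e\cdot\big(y-(Cs)^+\big).
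\end{equation}
The inequality holds because $y-(Cs)^+$ is the coordinatewise minimum of the nonnegative vectors $y-Cs$ and $y$. Along a path, $\Gamma$ is bounded and $\Gamma(\xi_0)=0$. Multiply \eqref{eq:gap} for $(\xi_k,\xi_{k+1})$ by $\gamma^k$ and sum over $k$. The left-hand sides add up to zero, so $y_k=(Cs_k)^+$ for all $k$. By \eqref{eq:run}, $s_k=s_k^*$ for all $k$, and therefore $\sigma(\xi_0)\ge\alpha$.

Conversely, let $\sigma\in[\alpha,1]$. Let $E_k$ be the diagonal matrix with ones where $Cs_k^*$ is positive and zeros elsewhere. Consider the equations
\[
\psi_k=\gamma G^\top\psi_{k+1}+C^\top E_k(e+\gamma H^\top\psi_{k+1}),\qquad k\ge0.
\]
Their right-hand sides map the set of sequences bounded by $2D$ into itself, since $1/2+3D/2\le2D$. This map has Lipschitz constant at most $\gamma(D+D^2)\le1/2$, so it has a fixed point $(\psi_k)$. Set
\[
\lambda_k:=E_k(e+\gamma H^\top\psi_{k+1}),\qquad\tau_k:=\sum_{i\ge0}\gamma^i\,e\cdot y_{k+i}^*,\qquad\xi_k:=(1,\sigma,s_k^*,y_k^*,\psi_k,\lambda_k,\tau_k).
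\]
Then $(\xi_k,\xi_{k+1})\in R$, and both products in the middle of \eqref{eq:gap} vanish. Hence $\Gamma(\xi_0)=\gamma^k\Gamma(\xi_k)\to0$. Thus $\xi_0\in I$, and (ii) holds.
\end{proof}

Paths will provide lower bounds on average costs. If $(\xi_k)$ is a path and $(u_t)$ is a sequence in $\R^d$ with $u_t=0$ for $t<0$, then telescoping gives
\begin{equation}\label{eq:telescope}
u_t\cdot\xi_0+\sum_{0\le k\le t/2}2^{-k}\Big[\tfrac12u_{t-2k-2}\cdot\xi_{k+1}-u_{t-2k}\cdot\xi_k\Big]=0,\qquad t\ge0.
\end{equation}
Upper bounds will come from the next lemma.

\begin{lem}\label{lem:certificate}
For every $\alpha'<\alpha$ there are $\delta>0$ and a bounded sequence $(v_t)_{t\in\Z}$ in $\R^d$ such that
\begin{align}
v_t\cdot\xi&\le\sigma(\xi)-\alpha'&&\text{for all $\xi\in I$ and all $t$ with $\cos t\theta>1-\delta$},\label{eq:v1}\\
\tfrac12v_{t-2}\cdot\xi'&\le v_t\cdot\xi&&\text{for all $(\xi,\xi')\in R$ and all $t$}.\label{eq:v2}
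\end{align}
\end{lem}

\begin{proof}
Fix $\alpha''\in(\alpha',\alpha)$. For $T\ge1$, consider the linear program
\[
\text{minimize }\sigma(\xi_0')\quad\text{subject to}\quad\xi_0'\in I,\quad(\xi_k,\xi_{k+1}')\in R,\quad\xi_k=\xi_k'\qquad(0\le k<T).
\]
It is feasible by Lemma~\ref{lem:polytopes}(ii). If its value were at most $\alpha''$ for all $T$, compactness would give a path with $\sigma(\xi_0)\le\alpha''$. So fix $T$ for which the value exceeds $\alpha''$.

By linear programming duality, applied to the constraints $\xi_k=\xi_k'$, there are vectors $\nu_0,\dots,\nu_{T-1}$ and $\nu_T:=0$ for which the numbers
\[
m_{-1}:=\min_{\xi\in I}[\sigma(\xi)-\nu_0\cdot\xi],\qquad m_k:=\min_{(\xi,\xi')\in R}[\nu_k\cdot\xi-\nu_{k+1}\cdot\xi']\quad(0\le k<T)
\]
have a sum greater than $\alpha''$. Adding a multiple of $e_1$ to $\nu_k$ changes $m_k$ and $m_{k-1}$ by opposite amounts. Doing this for $k=T-1,\dots,0$, we may assume that $m_k=0$ for $k\ge0$ and $m_{-1}>\alpha''$.

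Let $\nu_k:=0$ for $k>T$. Let $\nu_k:=Me_1$ for $k<0$, where $M$ is the maximum of $\nu_0\cdot\xi'$ over $(\xi,\xi')\in R$. The vectors $\eta_k:=2^k\nu_k$ satisfy $\sum_{k\in\Z}\|\eta_k\|<\infty$ and
\begin{equation}\label{eq:eta}
\eta_0\cdot\xi\le\sigma(\xi)-\alpha''\ \text{ on }I,\qquad\tfrac12\eta_{k+1}\cdot\xi'\le\eta_k\cdot\xi\ \text{ on }R\quad(k\in\Z).
\end{equation}

For $\delta>0$, define
\[
\mathcal T:=\{t\in\Z:\cos t\theta>1-\delta\},\qquad v_t:=\sum_{k:\ t+2k\in\mathcal T}\eta_k.
\]
This sequence is bounded. The vector $v_{t-2}$ is the sum of $\eta_{k+1}$ over the same indices $k$, so \eqref{eq:eta} implies \eqref{eq:v2}. Any $t,t'\in\mathcal T$ satisfy $|\exp(\mathrm{i}(t-t')\theta)-1|\le2\sqrt{2\delta}$. Since $\exp(\mathrm{i}\theta)$ is not a root of unity, the least distance between distinct points of $\mathcal T$ tends to infinity as $\delta\to0$. Hence $\sup_{t\in\mathcal T}\|v_t-\eta_0\|\to0$, and \eqref{eq:v1} holds for small $\delta$.
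\end{proof}

\subsection{Transformation of affine forms into an MDP}
\label{sec:transformation}

Let
\[
\chi(\zeta):=(1+\zeta)^2\big(1+\tfrac65\zeta+\zeta^2\big)^2.
\]
The coefficients of $\chi$ are $1,\ 4.4,\ 9.24,\ 11.68,\ 9.24,\ 4.4,\ 1$. For sequences $u=(u_t)$ in $\R^d$ with $u_t=0$ for $t<0$, consider the \textit{forms}
\begin{equation}\label{eq:forms}
F_j(t,u)=b_j(t)+\sum_{i=0}^2a_{j,i}\cdot u_{t-i},\qquad j=1,\dots,J,\quad t\ge0.
\end{equation}
Here the vectors $a_{j,i}$ are rational, and $\chi(\zeta)\sum_{t\ge0}b_j(t)\zeta^t$ is required to be a rational polynomial of degree at most five. The sequences $t\cos t\theta$, $(-1)^tt$, $\cos t\theta$, and $(-1)^t$ have this property. Let
\[
W(u):=\limsup_{t\to\infty}\frac1t\max\{0,F_1(t,u),\dots,F_J(t,u)\}.
\]

Choose an integer $P\ge J+3$ with $\rho:=\beta^P\ge7$, and let $F_j:=0$ for $J<j\le P$. Define $f_1,\dots,f_7$ and $Z_0,Z_1,\dots$ by
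\[
(1-\rho\zeta)\chi(\zeta)=1-\sum_{i=1}^7f_i\zeta^i,\qquad\sum_{t\ge0}Z_t\zeta^t=\frac1{(1-\rho\zeta)\chi(\zeta)},
\]
and let $Z_t:=0$ for $t<0$. Since $\rho\ge7$, every $f_i$ exceeds $2$. Substituting $\zeta=1/\rho$ gives $\sum_if_i\rho^{-i}=1$. Also, $Z_0=1$ and $Z_t=\sum_if_iZ_{t-i}\ge2^t$ for $t\ge1$. Multiplying the generating function of $b_j$ by $(1-\rho\zeta)\chi(\zeta)$ gives rational numbers $b_{j,i}$ such that
\begin{equation}\label{eq:b}
b_j(t)=\sum_{i=0}^6b_{j,i}Z_{t-i},\qquad t\ge0.
\end{equation}
Call $u$ \textit{admissible} if $\|u_t\|\le Z_t$ for all $t$.

\paragraph{Transitions.}
A \textit{route} of length $L$ consists of $L-1$ states, in \textit{positions} $1,\dots,L-1$, that are traversed deterministically and are followed by $\ell$. The state $\ell$ has one action and no cost. For $i=1,\dots,6$, it leads with probability $f_i\rho^{-i}$ to a cost-free route of length $iP$. It leads with probability $p_*:=f_7\rho^{-7}/(d+1)$ to each of $d+1$ routes of length $7P$, numbered $0,\dots,d$. For $k\ge1$, the first state $x^k$ of route $k$ has the actions $-1,0,1$, and each of them leads to its own copy of the rest of the route. All other states have one action.

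This defines transition probabilities $p$, and we set $q:=\beta p$. The process reaches $\ell$ within $7P$ steps from every state. Hence Assumption~HT holds with $K^*=\sum_{n<7P}\beta^n$. Let $n(x)$ be the number of steps from $x$ to $\ell$, with $n(\ell):=0$. It does not depend on the policy.

\paragraph{Costs.}
Write each integer $n\ge2$ as $n=iP+j+1$ with $i\ge0$ and $1\le j\le P$, and let
\[
Y_0(n):=P\,b_{j,i},\qquad Y_k(n):=P\,a_{j,i}(k),\quad k=1,\dots,d.
\]
Coefficients that do not occur in \eqref{eq:forms} or \eqref{eq:b} are zero, and $Y_k(n):=0$ for $n\le1$. Since $P-2>J$, we have $Y_k(n)=0$ for all $n\ge7P-1$. The states in position~$1$ have no cost. In the copy of route $k$ selected by the action $a$, the cost in position $n\ge2$ is
\[
a\,\frac{Y_k(n)-Y_k(n-1)}{p_*\beta^n}.
\]
For route $0$, the same formula is used with $a=1$.

\begin{lem}\label{lem:realize}
For each policy $\pi$ and each state $x$, there is an admissible $u$ with $w^\pi(x)=\beta^{n(x)}W(u)$. For $\phi\in\F$, this sequence is $u_t(k)=Z_t\phi(x^k)$. Conversely, for each admissible $u$ there is a randomized Markov policy $\pi$ with $w^\pi(\ell)=W(u)$.
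\end{lem}

\begin{proof}
Let $\ell$ be the initial state. The routes of length $iP$ return to $\ell$ the weight $f_i\rho^{-i}\beta^{iP}=f_i$ for each unit of weight at $\ell$. Hence, under every policy, $z_{tP}(\ell)=Z_t$, and $\ell$ has no weight at other times. Therefore $z_{tP+1}(x^k)=p_*\beta Z_t$, and
\[
u_t(k):=\frac{z_{tP+1}(x^k,1)-z_{tP+1}(x^k,-1)}{p_*\beta}
\]
is admissible. Every admissible sequence arises in this way, by selecting at $x^k$ at time $tP+1$ a random action with mean $u_t(k)/Z_t$.

The excursions that leave $\ell$ at time $t'P$ contribute $Z_{t'}Y_0(n)+\sum_{k\ge1}u_{t'}(k)Y_k(n)$ to the cost incurred up to and including time $t'P+n$. This is true for all $n$, because the functions $Y_k$ vanish from position $7P-1$ on. Summing over $t'$ and using \eqref{eq:b} gives
\begin{equation}\label{eq:S}
S_{tP+j+2}^\pi(\ell)=P\,F_j(t,u),\qquad t\ge0,\quad1\le j\le P.
\end{equation}
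Hence $w^\pi(\ell)=W(u)$. From any other state $x$, the weight $\beta^{n(x)}$ arrives at $\ell$ at time $n(x)$ after a finite cost has been incurred. The same calculation then applies, with all weights multiplied by $\beta^{n(x)}$.
\end{proof}

\subsection{Results}
\label{sec:results}

\begin{thm}\label{thm:main}
For every rational $\beta>1$, there are a finite state space with at most three actions per state, rational transition probabilities $p$, and a policy $\phi_0\in\F$, such that $q=\beta p$ satisfies Assumption~HT and none of the following questions about a rational cost function $c$ is decidable:
\begin{enumerate}[(i)]
\item Is $\phi_0$ optimal among all policies?
\item Is some stationary policy optimal among all policies?
\item Is $w(\ell)=1$?
\end{enumerate}
This remains true if only costs with $0\le w(\ell)\le w^{\phi_0}(\ell)=1$ are considered.
\end{thm}

\begin{proof}
Fix a counter machine for which halting on a given input is undecidable \cite{minsky}. Consider the program that simulates it and that, if the machine halts, sets $r_1:=1$ and loops at the marked location. The input is given by the initial register values. Then $\alpha=1$ if the machine halts, and $\alpha=0$ otherwise.

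Compute the vertices of the polytopes $I_0$ and $R$ of Lemma~\ref{lem:polytopes}, and apply the transformation of Section~\ref{sec:transformation} to the forms
\begin{align}
&t\cos t\theta+u_t\cdot\xi,&&\xi\text{ a vertex of }I_0,\label{eq:F1}\\
&(-1)^tt+\tfrac12u_{t-2}\cdot\xi'-u_t\cdot\xi,&&(\xi,\xi')\text{ a vertex of }R,\label{eq:F2}\\
&{\pm u_t(k)},&&k=1,\dots,d.\label{eq:F3}
\end{align}
By Lemma~\ref{lem:polytopes}(iii), the number of forms is bounded independently of the input. Thus a single $P$ can be used for all inputs, and only the costs depend on the input.

Let $\phi_0$ select the action $0$ at every $x^k$. By Lemma~\ref{lem:realize}, $w^{\phi_0}(x)=\beta^{n(x)}W(0)=\beta^{n(x)}$, and $w(\ell)\ge0$. Every other stationary policy has average cost $+\infty$, because of \eqref{eq:F3} and $Z_t\ge2^t$. Hence each of the questions (i)--(iii) has an affirmative answer if and only if $W(u)\ge1$ for all admissible $u$. We show that this holds if and only if the machine does not halt.

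Suppose the machine does not halt. By Lemma~\ref{lem:polytopes}(ii), there is a path $(\xi_k)$ with $\xi_0\in I_0$. Let $W(u)<b<\infty$. Then there is a constant $M\ge0$ such that all the forms are at most $bt+M$ for all $t\ge0$. By convexity, this bound holds in \eqref{eq:F1} and \eqref{eq:F2} at all points of $I_0$ and $R$. For even $t$, take \eqref{eq:F1} at time $t$ and at the point $\xi_0$. For each $0\le k\le t/2$, add $2^{-k}$ times \eqref{eq:F2} at time $t-2k$ and at the point $(\xi_k,\xi_{k+1})$. By \eqref{eq:telescope}, the terms containing $u$ cancel. Since $\sum_{0\le k\le t/2}2^{-k}(t-2k)=2t+O(1)$, we obtain
\[
t\cos t\theta+2t\le3bt+O(1),\qquad t\text{ even}.
\]
The upper limit of $\cos t\theta$ over even $t$ is $1$. Hence $b\ge1$, and so $W(u)\ge1$.

Suppose the machine halts. Apply Lemma~\ref{lem:certificate} with $\alpha'=1/2$. Let $V\ge1$ bound the sum of the absolute values of the coordinates of $v_t+e_1/4$, for all $t$. For $0<\epsilon<\min\{\delta,1\}/V$, let
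\[
u_t:=\epsilon t\,(v_t+e_1/4),\qquad t\ge0,
\]
and decrease $\epsilon$ if necessary so that $|u_t\cdot\xi|\le\delta t/2$ for all $\xi\in I_0$. Since $\|u_t\|\le\epsilon Vt\le2^t$, this sequence is admissible. The three kinds of forms are bounded as follows.
\begin{itemize}
\item If $\cos t\theta>1-\delta$, the forms \eqref{eq:F1} are at most $(1-\epsilon/4)t$, by \eqref{eq:v1}. Otherwise, they are at most $(1-\delta/2)t$.
\item The forms \eqref{eq:F2} are at most $(1-\epsilon/8)t+O(1)$, by \eqref{eq:v2}.
\item The forms \eqref{eq:F3} are at most $\epsilon Vt$, where $\epsilon V<1$.
\end{itemize}
Therefore $W(u)<1$.
\end{proof}

\begin{cor}
No algorithm transforms every finite MDP with rational data, finite $w(\ell)$, and rates satisfying Assumption~HT into a finite discounted MDP with rational data, together with an arithmetic formula that expresses $w(\ell)$ in terms of its optimal values. The same is true with linear programs in place of discounted MDPs.
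\end{cor}

\begin{proof}
Those optimal values are rational and can be computed exactly. Such an algorithm would therefore decide question (iii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}\label{rem:K}
A small value of $K^*$ does not help. For rational $0<\epsilon<1/\beta$, let $\mu(\ell):=1$ and $\mu(x):=\epsilon^n$ for each state $x$ in position $n$. Apply Veinott's~\cite{veinott} similarity transformation, which replaces $q(y|x,a)$ with $q(y|x,a)\mu(y)/\mu(x)$ and $c(x,a)$ with $c(x,a)/\mu(x)$. It divides $S_N^\pi(x)$ by $\mu(x)$, preserves spectral radii, and multiplies every rate not leading to $\ell$ by $\epsilon$. Thus questions (i)--(iii) are also undecidable for a model with $K^*=1/(1-\epsilon\beta)$ in which every $Q_\phi$ has spectral radius $\beta$. Both numbers can be arbitrarily close to one, although the rates into $\ell$ are then large.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} also holds for the total cost $\limsup_NS_N^\pi(\ell)$ from the initial state $\ell$. To see this, delete the factor $t$ from \eqref{eq:F1}, from \eqref{eq:F2}, and from the sequence $u$ used in the halting case, and divide the costs by $P$. By \eqref{eq:S}, the total cost is then $\limsup_t\max_jF_j(t,u)$. In the nonhalting case, the early times have weights tending to zero in \eqref{eq:telescope}, which gives $\cos t\theta+2\le3b+o(1)$ for even $t$. The rest of the proof is unchanged. So transience cannot be replaced with Assumption~HT in the total-cost reduction of \cite{fh}.
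\end{rem}

\subsection{Stationary policies}
\label{sec:stationary}

One may also compare only the policies in $\F$. For transition probabilities and a fixed $K^*$, the best of them can be found in strongly polynomial time \cite{ag,fh}. Unless $\mathrm{P}=\mathrm{NP}$, this result does not extend to general rates either.

\begin{prp}
For every rational $\beta>1$ there is a constant $K^*$ such that it is NP-hard to find a policy minimizing $w^\phi(\ell)$ over $\phi\in\F$, for finite MDPs with rational data whose rates have the form $\beta p$ and satisfy Assumption~HT with this constant.
\end{prp}

\begin{proof}
Let $m_1,\dots,m_d$ be an instance of the NP-complete partition problem \cite{karp}. Apply the transformation of Section~\ref{sec:transformation} to the two forms $\pm\sum_km_ku_t(k)$, and delete the action $0$. Since $J=2$, the numbers $P$ and $K^*$ depend only on $\beta$, and the construction takes polynomial time. By Lemma~\ref{lem:realize}, $w^\phi(\ell)=0$ if $\sum_km_k\phi(x^k)=0$, and $w^\phi(\ell)=+\infty$ otherwise.
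\end{proof}

\subsection{Extension to two distinguished states}
\label{sec:two}

Theorem~\ref{thm:main} concerns exact optimality. It does not settle whether $w(\ell)$ can be approximated under Assumption~HT. We now show that approximation is impossible in general if the assumption is weakened by deleting two columns of $Q_\phi$ instead of one. A number is \textit{upper semicomputable} if it is the infimum of a computable sequence of rationals. Some such numbers in $[0,1]$ are not computable \cite{specker}.

\begin{thm}\label{thm:two}
Let $\beta>1$ be rational, and let $\omega\in[0,1]$ be upper semicomputable. There is a finite MDP with rational data and rates $q=\beta p$, and with two states $\ell,\ell'$, such that under every policy the set $\{\ell,\ell'\}$ is reached from every state within a bounded number of steps, and $w(\ell)=\omega$.
\end{thm}

\begin{proof}
The number $\alpha:=1-\omega$ is the supremum of a computable sequence of dyadic rationals in $[0,1)$. A program can output this sequence. For each term, it computes the binary digits with its counters, sets $r_1:=0$, and enters the digits in reverse order by the assignments $r_1:=r_1/2$ and $r_1:=(r_1+1)/2$. Let $I$ and $R$ be the polytopes of this program, and consider the forms
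\begin{align}
&t-3t\sigma(\xi)+t^2(\cos t\theta-1)+u_t\cdot\xi,&&\xi\text{ a vertex of }I,\label{eq:G1}\\
&t+\tfrac12u_{t-2}\cdot\xi'-u_t\cdot\xi,&&(\xi,\xi')\text{ a vertex of }R.\label{eq:G2}
\end{align}

We first adapt Section~\ref{sec:transformation} to these forms. Redefine
\[
\chi(\zeta):=(1-\zeta)^3\big(1+\tfrac65\zeta+\zeta^2\big)^3=1-\sum_{i=1}^9f_i\zeta^i,
\]
where the $f_i$ now have both signs. For each of the forms \eqref{eq:G1} and \eqref{eq:G2}, $\chi(\zeta)\sum_tb_j(t)\zeta^t$ is a rational polynomial of degree at most eight. Choose $P\ge J+3$ so large that, with $\rho:=\beta^P$, the solution $M$ of $\sum_i(|f_i|+2M)\rho^{-i}=1$ satisfies $M\ge2$. For $i=1,\dots,9$, let each of $\ell,\ell'$ start two routes of length $iP$. One has probability $(f_i^++M)\rho^{-i}$ and ends at the state where it started. The other has probability $(f_i^-+M)\rho^{-i}$ and ends at the other state.

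Starting from $\ell$, let $Z_t$ and $Z_t'$ be the weights of $\ell$ and $\ell'$ at time $tP$. Then $Z_t\ge2^t$, and $Z_t-Z_t'$ has the generating function $1/\chi$. Hence
\[
b_j(t)=\sum_{i=0}^8b_{j,i}(Z_{t-i}-Z_{t-i}')
\]
for some rational $b_{j,i}$. Split the route of length $9P$ from $\ell$ to itself into equally likely routes $0,\dots,d$, with actions and costs defined as before. On the route of length $9P$ from $\ell'$ to itself, use the cost formula of route $0$ with $a=-1$ and with $p_*$ replaced by the probability of this route. All other costs are zero. The proof of Lemma~\ref{lem:realize} again gives \eqref{eq:S}. Thus $w(\ell)$ is the infimum of $W(u)$ over the sequences with $\|u_t\|\le Z_t$.

Let $W(u)<b<\infty$, and take a path with $\sigma(\xi_0)=\alpha$. Combining \eqref{eq:G1} and \eqref{eq:G2} by means of \eqref{eq:telescope}, as in the proof of Theorem~\ref{thm:main}, gives
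\[
3(1-\alpha)t+t^2(\cos t\theta-1)\le3bt+O(1).
\]
By Dirichlet's approximation theorem, $t^2(1-\cos t\theta)$ is bounded along an infinite sequence of times. Hence $b\ge1-\alpha$, and $w(\ell)\ge\omega$.

Conversely, let $\alpha'<\alpha$, and take $\delta$ and $(v_t)$ from Lemma~\ref{lem:certificate}. Let $u_t:=t(3v_t+2\alpha'e_1)$, with finitely many terms replaced by zero so that $\|u_t\|\le2^t$ for all $t$. Consider large $t$. If $\cos t\theta>1-\delta$, the forms \eqref{eq:G1} are at most $(1-\alpha')t$, by \eqref{eq:v1}. Otherwise, they are at most $-\delta t^2+O(t)$. By \eqref{eq:v2}, the forms \eqref{eq:G2} are at most $(1-\alpha')t+O(1)$. Therefore $W(u)\le1-\alpha'$. Letting $\alpha'\uparrow\alpha$ gives $w(\ell)\le\omega$.
\end{proof}

\end{document}
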